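\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\mbf}{\mathbf{m}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\TV}{\mathtt{D}_{\mathtt{TV}}}
\newcommand{\err}{\mathrm{err}}
\allowdisplaybreaks

\title{A Short Analysis of UCB-type Learning\\ for Predictive State Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
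Predictive state representations (PSRs) model low-rank decision problems in which the future depends on the whole history. The PSR-UCB algorithm of Huang, Liang and Yang learns them by maximum likelihood and an explicit elliptical bonus. Its analysis is long, because the features that define the bonus change in every round. This paper gives a short, self-contained proof of its guarantee. The proof rests on one inequality that compares two PSRs at an arbitrary stopping time. Applied to the estimated and true models, it shows that the bonus certifies accuracy. Applied with the models exchanged, it shows that the algorithm stops. We recover the stated sample complexity with one of its two terms removed. One constant in the original statement needs correction: any fixed fraction of $\epsilon$ below $1/2$ is a valid stopping threshold, but an example shows that $\epsilon/2$ itself is not.
\end{abstract}

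\section{Introduction}

An agent in a partially observable environment must act on its entire history, and without further structure it may need exponentially many episodes to learn \cite{KAL16}. Predictive state representations (PSRs) \cite{LSS01} supply such structure by summarizing a history through the probabilities of a few future tests. Well-conditioned PSRs of low rank can be learned from polynomially many episodes \cite{ZUSL22,LNSJ22,CBM22}, by algorithms that search a confidence set or maintain a distribution over models.

Huang, Liang and Yang \cite{HLY23} proposed a more direct method, PSR-UCB. It fits one model, explores according to a bonus computed from that model, and stops when no policy collects much bonus. Their main theorem says that the final model is accurate under all policies, and it bounds the number of episodes used.

Their proof first bounds the model error by the estimated features. It then passes to the true features by a matrix perturbation bound. The errors created by this passage are summed by a separate eluder-type argument, which needs its own likelihood guarantee and its own population Gram matrices. Altogether the proof uses six propositions, ten lemmas and a corollary. This leads to the following question.

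\smallskip
{\it Q: Can the accuracy and the termination of PSR-UCB both be derived from a single estimate, with no loss in sample complexity?}
\smallskip

\textbf{Main Contributions:} We show that they can.
\begin{itemize}
\item We prove the main theorem of \cite{HLY23} from two propositions and five short lemmas. The key step writes a feature of one model as a combination of sampled features and reuses the \emph{same coefficients} in the other model. This step is symmetric in the two models. It makes the perturbation bound, the separate eluder argument and the second likelihood guarantee unnecessary.
\item We obtain the stated sample complexity with the factor $r+Q_A^2H/\gamma^2$ replaced by its second term. The proof uses only elementary inequalities and linear algebra.
\item We account for the clipping of the bonus. This requires lowering the stopping threshold $\epsilon/2$ by a constant factor, which can be arbitrarily close to one. Appendix~\ref{app:example}, which the proof does not use, shows that the correction is necessary.
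\end{itemize}

\section{Related Work}

{\bf Learning PSRs.} Polynomial sample complexity for online PSRs was established in \cite{ZUSL22,LNSJ22,CBM22}. The rates in \cite{CBM22} are better than the one considered here, but they concern other algorithms. The closest work is \cite{HLY23}. The algorithm and its tuning come from there, as do the idea of controlling conditional distributions at the sampled histories and the plan of measuring progress by the true features. The same bonus was later used for robust offline learning \cite{HLY24}. We know of no earlier simplification of the analysis of PSR-UCB.

{\bf Origins of the techniques.} Our seminorm is the $\Pi$-norm of \cite{CBM22}, and Lemma~\ref{lem:stop} is a stopped form of the operator telescoping in \cite{LNSJ22,CBM22}. Expanding a new feature in terms of past ones goes back to linear bandits \cite{Aue02}, as does the determinant potential \cite{DHK08,APS11}. Our likelihood bound adapts the exponential-moment method of \cite{Zha06,AKKS20}. Our two uses of stopping follow the proofs of Doob's maximal inequality and Lenglart's domination inequality \cite{Len77}. For low-rank Markov decision processes (MDPs), Huang and Cheng \cite{HC26} also avoid a loss in the horizon by charging each trajectory only at its first uncertain step, using a different bonus.

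\section{Preliminaries}

{\bf Problem Setting.} An episode has $H$ steps, with finite observation and action sets $\Oc$ and $\Ac$. A history is $\tau_h=(o_1,a_1,\ldots,o_h,a_h)$, and a future is $\omega_h=(o_{h+1},a_{h+1},\ldots,o_H,a_H)$. Under a model $\theta$, $\Pb_\theta(\tau_h)$ is the probability of the observations in $\tau_h$ when its actions are played. Under a policy $\pi$, $\pi(\tau_h)$ is the probability of those actions given the observations. Thus $\tau_h$ occurs with probability $\Pb^\pi_\theta(\tau_h)=\pi(\tau_h)\Pb_\theta(\tau_h)$. We write $\Eb_\theta^\pi$ for the corresponding expectation. For a reward $R(\tau_H)\in[0,1]$, the value of $\pi$ is $V^\pi_{\theta,R}=\Eb^\pi_\theta[R]$.

{\bf Predictive State Representation.} A test at step $h$ is an initial segment of a future $\omega_h$. We are given sets $\Qc_h$ of at most $d$ core tests, where $\Qc_H$ consists of the empty test. Put $\psi(\tau_h)=(\Pb_\theta(\tau_h,\mathbf q))_{\mathbf q\in\Qc_h}$. A PSR $\theta$ comes with matrices $\Mbf_h(o,a)$ such that
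\[
\psi(\tau_h,o,a)=\Mbf_{h+1}(o,a)\psi(\tau_h).
\]
Hence $\Pb_\theta(\tau_h,\omega_h)=\mbf(\omega_h)^\top\psi(\tau_h)$, where $\mbf(\omega_h)^\top=\Mbf_H(o_H,a_H)\cdots\Mbf_{h+1}(o_{h+1},a_{h+1})$. The \emph{prediction feature} $\bar\psi(\tau_h)=\psi(\tau_h)/\Pb_\theta(\tau_h)$ lists the conditional probabilities of the core tests. We set it to zero if $\Pb_\theta(\tau_h)=0$. Let $S_h(\theta)$ be the span of the vectors $\psi(\tau_h)$.

The learner has a class $\Theta$ of PSRs that contains the true model $\theta^*$. As in \cite{HLY23}, the models share their core tests and the known initial vector $\psi(\tau_0)$. The true model has rank at most $r\le d$, meaning $\dim S_h(\theta^*)\le r$ for all $h$.

\begin{assumption}[$\gamma$-well-conditioned PSRs]\label{ass}
For every model in $\Theta$, step $0\le h\le H$, vector $v\in\mathbb R^{\Qc_h}$ and policy $\pi$ for the remaining steps,
$\sum_{\omega_h}\pi(\omega_h)|\mbf(\omega_h)^\top v|\le\|v\|_1/\gamma$.
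\end{assumption}
The case $h=H$ gives $\gamma\le1$.

{\bf Notations.} Let $\Qc_h^A$ be the set of action sequences of the tests in $\Qc_h$, and let $Q_A=\max_h|\Qc_h^A|$. We write $\|v\|_U=\sqrt{v^\top Uv}$ and, following \cite{HLY23}, $\TV(p,q)=\sum_x|p(x)-q(x)|$. A hat, star or prime on $\psi$ or $\Mbf$ indicates the model it belongs to. Sums over $h$ run from $0$ to $H-1$.

\section{Online Learning for Predictive State Representations}

\subsection{Algorithm}

Algorithm~\ref{alg} is PSR-UCB \cite{HLY23}, with the stopping threshold displayed as a parameter $\eta$.

{\bf Exploration.} Let $\Qc_h^{\exp}=(\Ac\times\Qc_{h+1}^A)\cup\Qc_h^A$. The policy $\nu_h(\pi)$ follows $\pi$ for $h$ steps, plays a uniformly random sequence from $\Qc_h^{\exp}$, and fills any remaining steps with a default action. Each round adds one such episode to a dataset $\Dc_h$, for every $h<H$. After round $k$ this dataset is $\Dc_h^k$, and $\tau_h^1,\ldots,\tau_h^k$ denote the length-$h$ prefixes of its episodes.

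{\bf Model estimation.} Let $\ell^k(\theta)=\sum_h\sum_{(\tau_H,\nu)\in\Dc_h^k}\log\Pb_\theta^\nu(\tau_H)$. Let $\Theta^k_{\min}$ consist of the models with $\Pb_\theta^\nu(\tau_h)\ge p_{\min}$ for all $h$ and all $(\tau_H,\nu)\in\Dc_h^k$. The estimate $\hat\theta^k$ is any element of
\[
\mathcal B^k=\Big\{\theta\in\Theta^k_{\min}:\ \ell^k(\theta)\ge\sup_{\theta'\in\Theta^k_{\min}}\ell^k(\theta')-\beta\Big\}.
\]

{\bf Bonus.} The prediction features $\bar{\hat\psi}$ of $\hat\theta^k$ define
\begin{equation}\label{eq:bonus}
\hat U_h^k=\lambda I+\sum_{i\le k}\bar{\hat\psi}(\tau_h^i)\bar{\hat\psi}(\tau_h^i)^\top,\qquad
\hat b^k(\tau_H)=\min\Big\{1,\ \alpha\Big(\sum_h\|\bar{\hat\psi}(\tau_h)\|^2_{(\hat U_h^k)^{-1}}\Big)^{1/2}\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{PSR-UCB \cite{HLY23}}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $K,p_{\min},\beta,\lambda,\alpha,\eta$ and an arbitrary policy $\pi^0$.
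\For{$k=1,\ldots,K$}
\State For each $h<H$, run $\nu=\nu_h(\pi^{k-1})$ for one episode $\tau_H$ and add $(\tau_H,\nu)$ to $\Dc_h$.
\State Choose $\hat\theta^k\in\mathcal B^k$, form $\hat b^k$ by \eqref{eq:bonus}, and choose $\pi^k\in\arg\max_\pi V^\pi_{\hat\theta^k,\hat b^k}$.
\State If $V^{\pi^k}_{\hat\theta^k,\hat b^k}\le\eta$, {\bf return} $\theta^\epsilon=\hat\theta^k$ and $\bar\pi\in\arg\max_\pi V^\pi_{\theta^\epsilon,R}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

The size of the model class is measured as in \cite{HLY23}.

\begin{definition}[Optimistic net]
$\bar\Theta_\varepsilon$ is a smallest set of functions on trajectories such that each $\theta\in\Theta$ has some $\bar\Pb\in\bar\Theta_\varepsilon$ with $\bar\Pb\ge\Pb_\theta$ and $\sum_{\tau_H}\pi(\tau_H)(\bar\Pb-\Pb_\theta)(\tau_H)\le\varepsilon$ for all $\pi$.
\end{definition}

\begin{theorem}\label{thm}
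Let Assumption~\ref{ass} hold, let $\epsilon\in(0,2]$ and $\delta\in(0,1)$, and fix any constant $C\ge1$. Set
\begin{gather*}
p_{\min}=\frac{\delta}{3KH(|\Oc||\Ac|)^H},\qquad \varepsilon=\frac{p_{\min}}{KH},\qquad \beta=\log\frac{6K|\bar\Theta_\varepsilon|}{\delta},\qquad \eta=\frac{C}{C+1}\cdot\frac\epsilon2,\\
\lambda=\frac{\gamma|\Ac|^2Q_A\beta\max\{\sqrt r,Q_A\sqrt H/\gamma\}}{\sqrt{dH}},\qquad
\alpha=C\sqrt{\frac{4Q_A^2Hd\lambda}{\gamma^4}+\frac{400|\Ac|^2Q_A^2\beta}{\gamma^2}}.
\end{gather*}
Suppose that the budget $K$ is at least
\[
K_0=\Big\lceil c_0C^2\,\frac{rdH^3|\Ac|^2Q_A^6\beta}{\gamma^6\epsilon^2}\,\log^2\frac4\epsilon\,\log\frac{3KHdQ_A}{\gamma\delta}\Big\rceil,
\]
where $c_0$ is an absolute constant. With probability at least $1-\delta$, Algorithm~\ref{alg} stops within $K_0$ rounds, and its output satisfies
\[
\max_\pi V^\pi_{\theta^*,R}-V^{\bar\pi}_{\theta^*,R}\le\epsilon
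\qquad\text{and}\qquad
\max_\pi\TV\big(\Pb^\pi_{\theta^\epsilon},\Pb^\pi_{\theta^*}\big)\le\epsilon .
\]
The number of episodes is then at most
\[
K_0H=\tilde O\left(\frac{Q_A^2H}{\gamma^2}\cdot\frac{rdH^3|\Ac|^2Q_A^4\beta}{\gamma^4\epsilon^2}\right).
\]
\end{theorem}

We compare this with Theorem~1 of \cite{HLY23}. {\bf First,} $\lambda$ is the same, and $p_{\min},\varepsilon,\beta,\alpha$ agree up to constants with the values used in the original proof. {\bf Second,} the first factor of the sample complexity there is $r+Q_A^2H/\gamma^2$, so our bound implies theirs. {\bf Third,} the threshold there is $\eta=\epsilon/2$. For that threshold, Theorem~\ref{thm} gives accuracy $(1+1/C)\epsilon$, with $C$ as large a constant as we like. The factor $1+1/C$ cannot be replaced by $1$ (Appendix~\ref{app:example}). It is missed in \cite{HLY23} where a bound by the expected unclipped bonus is turned into a bound by the expected clipped bonus.

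\begin{remark}
A footnote in \cite{HLY23} allows $|\Oc|$ to be the measure of a continuous space. Our proof then holds with integrals in place of sums, provided that core tests with the same actions are disjoint events and that the excess mass of the net is at most $\varepsilon$ above every prefix. Both facts are automatic for finite $\Oc$, and the original proof also uses them.
\end{remark}

{\it Proof Sketch of Theorem~\ref{thm}.} {\bf (a) One comparison inequality.} Maximum likelihood makes the two models nearly agree after the sampled histories. Ridge regression coefficients extend this agreement to every history, at the price of an elliptical norm in the features of whichever model we choose. Summing over the tree of histories bounds the error at any stopping time. {\bf (b) Accuracy.} Choose the estimated features, and stop when the bonus is about to be clipped. This bounds the total variation distance by the bonus. {\bf (c) Termination.} Choose the true features, and stop when the feature error first exceeds a given level. This bounds the bonus by elliptical norms of the true features. Those features are fixed, so a determinant potential forces their norms to become small. Appendices~\ref{app:psr}--\ref{app:proof} contain the full proof.

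\section{Conclusion}

The accuracy and the termination of PSR-UCB follow from the same inequality, with the estimated and true models in opposite roles. Stating that inequality at stopping times also handles the clipped bonus and gives the required dependence on the horizon. We have not revisited the offline theorem or the POMDP corollary of \cite{HLY23}, and we do not know whether this bonus can attain the rates of \cite{CBM22}.

\appendix

\section{Properties of PSRs}\label{app:psr}

For a model $\theta$ and $v\in\mathbb R^{\Qc_h}$, define the seminorm
\[
\|v\|_\theta=\max_\pi\sum_{\omega_h}\pi(\omega_h)|\mbf(\omega_h)^\top v|.
\]
At step $H$ it is the absolute value. Assumption~\ref{ass} says that $\|v\|_\theta\le\|v\|_1/\gamma$.

\begin{proposition}\label{prop:psr}
{\rm(a)} For $h<H$ and every $v\in\mathbb R^{\Qc_h}$, $\|v\|_\theta=\sum_o\max_a\|\Mbf_{h+1}(o,a)v\|_\theta$.

{\rm(b)} For $v\in S_h(\theta)$, $\|v\|_1\le Q_A\|v\|_\theta$. In particular, $\|\bar\psi(\tau_h)\|_2^2\le Q_A$.
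\end{proposition}
\begin{proof}
Part (a) is dynamic programming: a policy chooses an action and a continuation separately for each $o$.

For (b), let $\pi_{\mathbf a}$ play the sequence $\mathbf a$ and then the default action. If the core test $\mathbf q$ has action sequence $\mathbf a$, then
\[
v_{\mathbf q}=\sum_{\omega_h\text{ extending }\mathbf q}\pi_{\mathbf a}(\omega_h)\,\mbf(\omega_h)^\top v .
\]
Indeed, both sides are linear in $v$ and equal $\Pb_\theta(\tau_h,\mathbf q)$ at $v=\psi(\tau_h)$. Distinct tests with the same $\mathbf a$ have no common extension, so together they contribute at most $\|v\|_\theta$ to $\|v\|_1$. Sum over $\mathbf a\in\Qc_h^A$. The last claim holds because $\bar\psi(\tau_h)$ has entries in $[0,1]$ and seminorm at most $1$.
\end{proof}

\section{General MLE Analysis}

In the analysis we ignore the stopping rule and let the algorithm run for $K+1$ rounds, choosing any model if $\mathcal B^k$ is empty. For $i\le k$, let
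\[
t^k_{h,i}=\TV\big(\Pb^\nu_{\hat\theta^k}(\cdot\mid\tau_h^i),\ \Pb^\nu_{\theta^*}(\cdot\mid\tau_h^i)\big),\qquad \nu=\nu_h(\pi^{i-1}).
\]

\begin{proposition}\label{prop:mle}
There is an event $\Ec$ of probability at least $1-2\delta/3$ on which, for all $k\le K$, we have $\theta^*\in\Theta^k_{\min}$ and $\sum_h\sum_{i\le k}(t^k_{h,i})^2\le25\beta$.
\end{proposition}
\begin{proof}
The chance of drawing a prefix whose true probability is below $p_{\min}$ is at most $(|\Oc||\Ac|)^Hp_{\min}$ per episode. So, except with probability $\delta/3$, $\theta^*\in\Theta_{\min}^k$ for all $k\le K$. In that case $\ell^k(\hat\theta^k)\ge\ell^k(\theta^*)-\beta$.

For distributions $p,q$, Cauchy--Schwarz applied to $|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$ gives $\TV(p,q)^2\le4-4(\sum\sqrt{pq})^2$. Therefore $\sum\sqrt{pq}\le e^{-\TV(p,q)^2/8}$.

Fix $\bar\Pb\in\bar\Theta_\varepsilon$ and consider an episode of $\Dc_h$ with policy $\nu$. Put $p=\Pb^\nu_{\theta^*}$ and $f(\tau_H)=\nu(\tau_H)\bar\Pb(\tau_H)$. Write $f(\tau_h)$ for the marginal of $f$ and $f(\cdot\mid\tau_h)$ for its normalized conditional. Let $\bar t=\TV(f(\cdot\mid\tau_h),p(\cdot\mid\tau_h))$, or $0$ if a marginal vanishes. Conditionally on earlier episodes, summing first over $\omega_h$ gives
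\[
\Eb\Big[e^{\bar t^2/8}\sqrt{f(\tau_H)/p(\tau_H)}\Big]\le\sum_{\tau_h}\sqrt{f(\tau_h)p(\tau_h)}\le\sqrt{1+\varepsilon}.
\]
The product of these variables over the first $kH$ episodes thus has mean at most $(1+\varepsilon)^{KH/2}\le2$. By Markov's inequality and a union bound, except with probability $\delta/3$, the product is at most $e^\beta$ for all $\bar\Pb$ and all $k\le K$.

Now take the $\bar\Pb$ that covers $\hat\theta^k$. Since $\bar\Pb\ge\Pb_{\hat\theta^k}$, we have $\sum\log(f/p)\ge-\beta$, and so $\sum\bar t^2\le12\beta$. Above a sampled prefix, $\Pb^\nu_{\hat\theta^k}$ has mass at least $p_{\min}$, and $f$ adds mass at most $\varepsilon$. Their conditionals are therefore within $2\varepsilon/p_{\min}=2/(KH)$ in $\TV$. The triangle inequality gives $(\sum_{h,i}(t^k_{h,i})^2)^{1/2}\le\sqrt{12\beta}+2\le5\sqrt\beta$, as $\beta\ge\log6$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

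Step~1 proves the comparison inequality, and Steps~2 and~3 apply it in its two directions. We abbreviate
\[
\sigma=20|\Ac|Q_A\sqrt\beta,\qquad L=2Q_A\sqrt d/\gamma,\qquad \kappa(\mu)=\sqrt{\sigma^2+HL^2\mu}\,/\gamma ,
\]
so that $\alpha=C\kappa(\lambda)$. Since $r\le d$ and $\gamma\le1$, the choice of $\lambda$ satisfies
\begin{equation}\label{eq:lambda}
\sigma^2/(400\sqrt d)\le\lambda\le\sigma^2 .
\end{equation}
In Lemmas~\ref{lem:copy}--\ref{lem:bonus} we work on $\Ec$, fix a round $k\le K$ and drop the superscript $k$.

\subsection{Step 1: Comparing the Two Models}

Let $(\theta,\theta')$ be either $(\hat\theta,\theta^*)$ or $(\theta^*,\hat\theta)$, and let $\mu>0$. At step $h$, write $x_i=\bar\psi(\tau_h^i)$ and $x_i'=\bar\psi'(\tau_h^i)$, and put
\[
U_h=\mu I+\sum_{i\le k}x_ix_i^\top,\qquad w(\tau_h)=\|\bar\psi(\tau_h)\|_{U_h^{-1}} .
\]
We measure the disagreement between two vectors, now and one step later, by
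\[
\Delta(v,v')=\|v-v'\|_1+\sum_o\max_a\|\Mbf_{h+1}(o,a)v-\Mbf'_{h+1}(o,a)v'\|_1 .
\]
This is a seminorm of the pair $(v,v')$.

\begin{lemma}[Shared coefficients]\label{lem:copy}
There are numbers $\kappa_h\ge0$ with $\sum_h\kappa_h^2\le\kappa(\mu)^2$ such that every $v\in S_h(\theta)$ has a companion $v'=\sum_ic_ix_i'$ with
\[
\|c\|_2\le\|v\|_{U_h^{-1}}\qquad\text{and}\qquad\Delta(v,v')\le\gamma\kappa_h\|v\|_{U_h^{-1}} .
\]
\end{lemma}
\begin{proof}
The entries of $x_i$ and of $\Mbf_{h+1}(o,a)x_i$ are conditional probabilities, given $\tau_h^i$, of tests with action sequences in $\Qc_h^{\exp}$. The same holds under $\theta'$. Distinct tests with a common action sequence are disjoint events. Hence each of the two terms of $\Delta(x_i,x_i')$ is at most
\[
\sum_{\mathbf a\in\Qc_h^{\exp}}\sum_{\omega_h}\pi_{\mathbf a}(\omega_h)\big|\Pb_\theta(\omega_h\mid\tau_h^i)-\Pb_{\theta'}(\omega_h\mid\tau_h^i)\big|=|\Qc_h^{\exp}|\,t_{h,i}\le2|\Ac|Q_A\,t_{h,i}.
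\]
Define $\kappa_h$ by $\gamma^2\kappa_h^2=\sum_i\Delta(x_i,x_i')^2+L^2\mu$. Proposition~\ref{prop:mle} gives $\sum_h\kappa_h^2\le\kappa(\mu)^2$.

If $z\in S_h(\theta)$, then $\Mbf_{h+1}(o,a)z\in S_{h+1}(\theta)$. Proposition~\ref{prop:psr} and Assumption~\ref{ass} therefore give $\Delta(z,0)\le\|z\|_1+Q_A\|z\|_\theta\le L\|z\|_2$.

Take $c_i=x_i^\top U_h^{-1}v$ and $z=\mu U_h^{-1}v$. By the definition of $U_h$,
\[
v=\sum_ic_ix_i+z,\qquad \|c\|_2^2+\|z\|_2^2/\mu=\|v\|^2_{U_h^{-1}} .
\]
In particular $z\in S_h(\theta)$, and $(v,v')=\sum_ic_i(x_i,x_i')+(z,0)$. By Cauchy--Schwarz,
\[
\Delta(v,v')\le\sum_i|c_i|\,\Delta(x_i,x_i')+L\|z\|_2\le\gamma\kappa_h\|v\|_{U_h^{-1}}.\qedhere
\]
\end{proof}

Let $\err(\tau)=\|\psi'(\tau)-\psi(\tau)\|_{\theta'}$. It vanishes at the empty history and equals $|\Pb_{\theta'}(\tau)-\Pb_\theta(\tau)|$ at a full trajectory. A \emph{stopping set} is a set $\Tc$ of histories, none of which is a proper prefix of another. We write $\Tc^-$ for the set of proper prefixes of its members.

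\begin{lemma}[Comparison inequality]\label{lem:stop}
For every policy $\pi$ and every stopping set $\Tc$,
\[
\sum_{\tau\in\Tc}\pi(\tau)\,\err(\tau)\le\Eb_\theta^\pi\Big[\sum_{h:\,\tau_h\in\Tc^-}\kappa_h\,w(\tau_h)\Big].
\]
\end{lemma}
\begin{proof}
Let $v=\psi(\tau_h)$, with companion $v'$. Then
\[
\psi'(\tau_h,o,a)-\psi(\tau_h,o,a)=\Mbf'_{h+1}(o,a)\big(\psi'(\tau_h)-v'\big)+\big(\Mbf'_{h+1}(o,a)v'-\Mbf_{h+1}(o,a)v\big).
\]
Apply $\sum_o\max_a\|\cdot\|_{\theta'}$. By Proposition~\ref{prop:psr}(a), the first term contributes $\|\psi'(\tau_h)-v'\|_{\theta'}\le\err(\tau_h)+\|v-v'\|_1/\gamma$. Bounding the second term by Assumption~\ref{ass}, we get
\[
\sum_o\max_a\err(\tau_h,o,a)\le\err(\tau_h)+\Delta(v,v')/\gamma\le\err(\tau_h)+\kappa_h\Pb_\theta(\tau_h)w(\tau_h).
\]
Replace the maximum over $a$ by the average under $\pi$, multiply by $\pi(\tau_h)$, and sum over $\tau_h\in\Tc^-$. Every nonempty history in the disjoint union $\Tc\cup\Tc^-$ appears on the left. The terms $\pi(\tau)\err(\tau)$ with $\tau\in\Tc^-$ therefore cancel, which leaves the claim.
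\end{proof}

\subsection{Step 2: The Bonus Certifies Accuracy}

\begin{lemma}\label{lem:ucb}
For every policy $\pi$, $\ \frac12\TV(\Pb^\pi_{\hat\theta},\Pb^\pi_{\theta^*})\le(1+1/C)\,V^\pi_{\hat\theta,\hat b}$.
\end{lemma}
\begin{proof}
Take $(\theta,\theta')=(\hat\theta,\theta^*)$ and $\mu=\lambda$, so that $U_h=\hat U_h$. Let $\Tc=\{\tau_H:\hat b(\tau_H)<1\}$. For any trajectory $\tau_H$, those of its prefixes that lie in $\Tc^-$ are all prefixes of a single member of $\Tc$, if there are any. So $\alpha(\sum_{h:\tau_h\in\Tc^-}w(\tau_h)^2)^{1/2}$ is below $1$, and hence at most $\hat b(\tau_H)$. Since $\kappa(\lambda)=\alpha/C$, Lemma~\ref{lem:stop} and Cauchy--Schwarz give $\sum_{\Tc}|\Pb^\pi_{\hat\theta}-\Pb^\pi_{\theta^*}|\le V^\pi_{\hat\theta,\hat b}/C$. Thus
\[
\tfrac12\TV(\Pb^\pi_{\hat\theta},\Pb^\pi_{\theta^*})=\sum_{\tau_H}\big(\Pb^\pi_{\hat\theta}(\tau_H)-\Pb^\pi_{\theta^*}(\tau_H)\big)_+\le\Pb^\pi_{\hat\theta}(\hat b=1)+V^\pi_{\hat\theta,\hat b}/C\le(1+1/C)V^\pi_{\hat\theta,\hat b}.\qedhere
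\]
\end{proof}

\subsection{Step 3: The Bonus Becomes Small}

From now on $(\theta,\theta')=(\theta^*,\hat\theta)$ and $\mu=\sigma^2/(HL^2)$, so $U_h$ and $w$ are built from the true features. Put
\[
\kappa=\kappa(\mu)=\sqrt2\,\sigma/\gamma,\qquad \rho=\alpha Q_A/\sqrt\lambda,\qquad \Gamma=\rho\kappa\sqrt H\,\big(2+\log(2/\eta)\big).
\]

\begin{lemma}\label{lem:bonus}
For a policy $\pi$, let $g_h=\Eb^\pi_{\theta^*}[w(\tau_h)]$. Then $V^\pi_{\hat\theta,\hat b}\le\eta/2+\Gamma\|g\|_2$.
\end{lemma}
\begin{proof}
Let $v=\psi^*(\tau_h)$. Its companion is $v'=Xc$, where the columns of $X$ are the estimated features of the sampled prefixes. Since $\hat U_h=\lambda I+XX^\top$, we have $\|v'\|_{\hat U_h^{-1}}\le\|c\|_2\le\|v\|_{U_h^{-1}}$. The vector $\hat\psi(\tau_h)-v'$ lies in $S_h(\hat\theta)$, so Proposition~\ref{prop:psr}(b) and Lemma~\ref{lem:copy} give
\[
\|\hat\psi(\tau_h)-v'\|_{\hat U_h^{-1}}\le\frac{Q_A}{\sqrt\lambda}\|\hat\psi(\tau_h)-v'\|_{\hat\theta}\le\frac{Q_A}{\sqrt\lambda}\big(\err(\tau_h)+\kappa\|v\|_{U_h^{-1}}\big).
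\]
By \eqref{eq:lambda}, $1\le Q_A\kappa/\sqrt\lambda$. Adding the two bounds therefore yields
\[
\alpha\|\hat\psi(\tau_h)\|_{\hat U_h^{-1}}\le\rho\,\err(\tau_h)+2\rho\kappa\,\Pb_{\theta^*}(\tau_h)w(\tau_h).
\]
Divide by $\Pb_{\hat\theta}(\tau_h)$ and put $Z=\max_{h<H}\err(\tau_h)/\Pb_{\hat\theta}(\tau_h)$. Almost surely under $\Pb^\pi_{\hat\theta}$,
\[
\hat b(\tau_H)\le\min\{1,\rho\sqrt H\,Z\}+2\rho\kappa\sum_h\frac{\Pb_{\theta^*}(\tau_h)}{\Pb_{\hat\theta}(\tau_h)}\,w(\tau_h).
\]
The second term has expectation at most $2\rho\kappa\sum_hg_h\le2\rho\kappa\sqrt H\|g\|_2$.

For the first term, fix $s>0$, and let $\Tc$ consist of the histories of length below $H$ at which $\err>s\,\Pb_{\hat\theta}$ holds for the first time. Lemma~\ref{lem:stop} gives $s\,\Pb^\pi_{\hat\theta}(Z>s)\le\sum_h\kappa_hg_h\le\kappa\|g\|_2$. Consequently
\[
\Eb^\pi_{\hat\theta}\min\{1,\rho\sqrt HZ\}\le\frac\eta2+\int_{\eta/2}^1\Pb^\pi_{\hat\theta}(\rho\sqrt HZ>s)\,ds\le\frac\eta2+\rho\kappa\sqrt H\,\|g\|_2\log\frac2\eta.\qedhere
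\]
\end{proof}

We now restore the round index. The matrices $U_h^k$ and norms $w^k$ are defined whether or not $\Ec$ holds. Let
\[
p_h^k=\Eb^{\pi^k}_{\theta^*}\Big[\frac{w^k(\tau_h)^2}{1+w^k(\tau_h)^2}\Big],\qquad
\Lambda=rH\log\Big(1+\frac{(K+1)Q_A}{\mu}\Big)+\log\frac3\delta .
\]

\begin{lemma}\label{lem:potential}
With probability at least $1-\delta/3$, $\ \sum_{k\le K}\sum_hp_h^k\le\Lambda$.
\end{lemma}
\begin{proof}
Let $\Phi_k=\prod_h\det(U_h^k/\mu)\ge1$. The rank-one update formula gives $\Phi_{k+1}/\Phi_k=\prod_h(1+w^k(\tau_h^{k+1})^2)$. Given the first $k$ rounds, the prefixes $\tau_h^{k+1}$ come from independent episodes and have law $\Pb^{\pi^k}_{\theta^*}$. The conditional mean of $\Phi_k/\Phi_{k+1}$ is thus $\prod_h(1-p_h^k)\le\exp(-\sum_hp_h^k)$. Iterating,
\[
\Eb\Big[\exp\Big(\sum_{k\le K}\sum_hp_h^k\Big)\Big/\Phi_{K+1}\Big]\le1 .
\]
Each matrix $U_h^{K+1}/\mu$ has at most $r$ eigenvalues other than $1$, and they are at most $1+(K+1)Q_A/\mu$. Markov's inequality finishes the proof.
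\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
The event $\Ec$ and the event of Lemma~\ref{lem:potential} hold together with probability at least $1-\delta$. Assume both.

\emph{Accuracy.} When the algorithm stops, every policy has expected bonus at most $\eta$. Lemma~\ref{lem:ucb} gives $\TV(\Pb^\pi_{\theta^\epsilon},\Pb^\pi_{\theta^*})\le2(1+1/C)\eta=\epsilon$ for all $\pi$. Since $R\in[0,1]$, the values of any policy in the two models differ by at most $\epsilon/2$. Hence $\bar\pi$ is $\epsilon$-optimal.

\emph{Termination.} By \eqref{eq:lambda}, $\alpha^2/\lambda\le404C^2Q_A^2Hd/\gamma^4$. Also $\eta\ge\epsilon/4$, so
\[
\Gamma^2=O\Big(C^2\,\frac{dH^2|\Ac|^2Q_A^6\beta}{\gamma^6}\log^2\frac4\epsilon\Big),\qquad
\Lambda=O\Big(rH\log\frac{3KHdQ_A}{\gamma\delta}\Big).
\]
Thus $K_0\ge8\Gamma^2\Lambda/\eta^2$ for a suitable $c_0$. By Lemma~\ref{lem:potential}, some round $k\le K_0$ has $\sum_hp_h^k\le\eta^2/(8\Gamma^2)$.

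In that round take $\pi=\pi^k$ and $w=w^k(\tau_h)$. We have $w^2\le Q_A/\mu$ and $\Gamma^2\ge\rho^2\ge Q_A^2HL^2\ge\max\{1,Q_A/\mu\}$. Hence $1+w^2\le2\Gamma^2$, and $\Eb^\pi_{\theta^*}[w^2]\le2\Gamma^2p_h^k\le1$. By Cauchy--Schwarz,
\[
g_h^2\le p_h^k\,\Eb^\pi_{\theta^*}[1+w^2]\le2p_h^k .
\]
So $\Gamma\|g\|_2\le\eta/2$, and Lemma~\ref{lem:bonus} gives $V^{\pi^k}_{\hat\theta^k,\hat b^k}\le\eta$. The algorithm stops by round $K_0$, and each round uses $H$ episodes.
\end{proof}

\section{The Threshold $\epsilon/2$ Does Not Suffice}\label{app:example}

This section justifies the change of threshold. It is not needed for Theorem~\ref{thm}.

\begin{proposition}
Use the parameters of Theorem~\ref{thm} with any constant $C$, but set $\eta=\epsilon/2$. There are a constant $\epsilon<1$, a sequence of instances, and admissible choices of $\hat\theta^k$, $\pi^k$ and $\bar\pi$ for which both accuracy guarantees fail with probability tending to one.
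\end{proposition}
\begin{proof}
\emph{The instance.} Take $H=5$ and $\Ac=\{0,1\}$, with default action $0$. The class consists of two MDPs, $\hat\theta$ and $\theta^*$. Their observed states are $\mathsf s,\mathsf c,\mathsf c',\mathsf u,\mathsf y,\mathsf z$ and $\mathsf B_j,\mathsf D_j,\mathsf F_j$ for $j\le n$, and we let $n\to\infty$. For a constant $\xi\in(0,1/2]$ chosen below, the transitions are as follows.
\begin{itemize}
\item The initial state $\mathsf s$ leads to $\mathsf c,\mathsf c',\mathsf z$ with probabilities $\frac14,\frac1{16},\frac{11}{16}$, and $\mathsf c'$ leads to $\mathsf u$.
\item At $\mathsf c$, action $0$ leads to a uniform $\mathsf D_j$. Action $1$ leads to $\mathsf u$ with probability $1-\xi$, and otherwise to a uniform $\mathsf B_j$.
\item At $\mathsf u$, action $0$ leads to a uniform $\mathsf F_j$, and action $1$ leads to $\mathsf B_1$.
\item Each $\mathsf B_j$ leads to $\mathsf z$, except that under $\theta^*$ action $1$ leads to $\mathsf y$. The remaining states are absorbing.
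\end{itemize}
With core tests $(o,0)$, a feature is the law of the next state. Take $\Mbf_h(o,a)=\Pb(\cdot\mid o,a)e_o^\top$ for $h<H$, and $\Mbf_H(o,a)=e_o^\top$. Then $\gamma=Q_A=1$ and $n\le r\le d=3n+6$. So $\lambda$ has order $\beta$, and $\alpha^2$ has order $n\lambda$. Fix $\xi$ so that $\xi\alpha/\sqrt{n\lambda}\le1/3$ for all $n$, and let $\epsilon=(5-\xi)/8$.

\emph{The run.} We show that the algorithm may always choose $\hat\theta$, and may use the all-zero policy until it stops. With that policy, an episode contains at most one action $1$, so it never plays $1$ at a state $\mathsf B_j$. The two likelihoods are then equal. Sampled prefixes have probability at least $1/(16n)\ge p_{\min}$, so $\hat\theta\in\mathcal B^k$.

At each step, distinct sampled features have disjoint supports. A feature $x$ sampled $m$ times therefore has squared elliptical norm $1/(m+\lambda/\|x\|_2^2)$. Write $k=t\alpha^2n$. By Chernoff's bound, with probability tending to one, all counts are within a factor $1+o(1)$ of their means, uniformly for $7\le t\le15$. In this range the bonus of a trajectory is
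\[
\begin{array}{ll}
\min\{1,\sqrt{8/t+o(1)}\}&\text{if it visits some }\mathsf D_j,\\
1&\text{if it visits some }\mathsf F_j,\\
o(1)&\text{if }o_2=\mathsf z,\\
\xi\alpha/\sqrt{n\lambda}+o(1)\le1/2&\text{if it passes from }\mathsf c\text{ directly to some }\mathsf B_j .
\end{array}
\]
The bonus is nonincreasing in $k$. So for $t\le7$ it equals $1$ in the first two cases, and the all-zero policy is a maximizer.

For $7\le t\le15$, action $1$ at $\mathsf c$ earns at most $1-\xi/2$. The all-zero policy remains a maximizer as long as action $0$ at $\mathsf c$ earns at least this much. That fails before $t=15$, because $\sqrt{8/15}<3/4$. At the first failure, every policy has expected bonus at most $\frac14(1-\frac\xi2)+\frac1{16}+o(1)\le\epsilon/2$. Thus the algorithm returns $\hat\theta$, unless its budget runs out first and it returns nothing.

\emph{The error.} The all-one policy visits $\mathsf y$ with probability $5/16$ under $\theta^*$ and never under $\hat\theta$. Hence $\TV=5/8>\epsilon$ for this policy.

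For the value guarantee, let $R=\mathbf 1\{o_5=\mathsf y\}+\frac5{11}\mathbf 1\{o_2=\mathsf z\}$ if $a_1=0$. If $a_1=1$, let $R$ indicate that some transition $(\mathsf B_j,1,\mathsf z)$ occurs. Under $\hat\theta$ the all-one policy is optimal, with value $5/16$. Its true value is $0$, whereas the true optimal value is $5/8>\epsilon$.
\end{proof}

\end{document}
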